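# A Short Proof of Local Input-to-State Stability for Low-Gain Projected Gradient Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the tracking bound of Cothren, Bianchin, and Dall'Anese for a nonlinear plant driven by a projected gradient flow with inexact gradients. The setting is theirs: the plant is exponentially stable under constant inputs, the steady-state cost is smooth and strongly convex, and the gradient error is at most a constant plus a small multiple of the tracking error. We give a self-contained, three-step proof that the loop is locally exponentially input-to-state stable (ISS), on an explicit interval of gains that contains the original one. The proof evaluates the cost along an auxiliary feasible trajectory and applies the variational inequality of the projection once. The constants in our bound, and hence the admissible error slope and initial conditions, differ from the original ones. Examples show that the original constants are not valid in general.

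## I. Introduction

A projected gradient flow fed with plant measurements can steer a stable system to its best feasible equilibrium. When the state or the cost is supplied by a learned model, the gradient is inexact, and one needs to know how the error propagates through the loop. The main theorem of Cothren, Bianchin, and Dall'Anese [1, Thm. 1] addresses this with an exponential ISS bound, on which all their guarantees for neural-network perception rest.

The proof in [1] has seven steps. It estimates separately the speed of the controller and its distance to the optimizer, combines the estimates in a $2\times2$ matrix, and optimizes a weight to make that matrix definite. The speed estimate fails when a constraint is active (Example 1). The reason is that the gain sits inside the projection, so a small gain does not slow down the approach to the boundary. We give a shorter argument that needs no speed estimate.

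*Prior works.* The closest argument is that of Hauswirth, Bolognani, Hug, and Dörfler [2]. They add the steady-state cost to a Lyapunov function of the plant and obtain asymptotic convergence for exact gradients and a time-invariant problem. We borrow this combination, and our gain threshold is theirs up to a factor $1-s$ reserved for the decay rate.

Cothren, Bullo, and Dall'Anese [3] offer contraction theory as a simpler alternative to Lyapunov arguments. They require contracting dynamics, and their feedback-optimization result concerns linear plants and an unprojected flow. Bianchi and Dörfler [4] have a short proof that allows the projection, but it needs an additional dominance condition between plant and cost. Carnevale et al. [5] work in discrete time, with a small parameter multiplying the whole update. These results do not cover the setting of [1, Thm. 1].

Several of our ingredients are classical. Cost plus squared distance is the Lyapunov function used by Antipin [6] and Bolte [7] for the projected flow without a plant; see [8] for exponential decay of the cost. Testing the projection on the segment to the optimizer is standard for proximal methods [9]. Comparing a signal with a filtered copy started at equilibrium is familiar from multiplier theory [10].

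*Contributions.* First, for an exponentially stable plant and a smooth, strongly convex steady-state cost, we prove the local ISS bound of [1] with corrected constants. The proof covers every gain allowed there, active constraints, infeasible initial inputs, time-varying disturbances, and state-dependent errors. Its main idea is to evaluate the cost along a feasible copy of the input that starts at the optimizer. One projection inequality then replaces both controller estimates of [1], and no matrix test is needed. Second, we show by examples that the constants of [1] cannot be kept.

*Organization.* Section II fixes the setting, and Section III states the theorem. Section IV compares it with the original statement, and Section V concludes. The Appendix contains the proof.

## II. Preliminaries and Problem Formulation

*Notation.* Norms are Euclidean, and $\mathcal B_n(r)$ is the open ball of radius $r$ about the origin of $\mathbb R^n$. The projection $\Pi_{\mathcal C}$ onto a nonempty closed convex set $\mathcal C$ is nonexpansive and satisfies
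$$
(\Pi_{\mathcal C}(a)-a)^\top(\Pi_{\mathcal C}(a)-b)\le 0\qquad\text{for all } b\in\mathcal C. \tag{1}
$$
Relations involving time derivatives hold almost everywhere.

### A. Model of the Plant

The plant is $\dot x=f(x,u,w_t)$. The map $f$ is continuously differentiable on an open set $\mathcal X\times\mathcal U\times\mathcal W$, and Lipschitz in its arguments with constants $L_x,L_u,L_w$. Compact sets $\mathcal U_c\subset\mathcal U$ and $\mathcal W_c\subset\mathcal W$ are given.

**Assumption 1 (Steady-state map).** There is a continuously differentiable $h:\mathcal U\times\mathcal W\to\mathcal X$ with $f(h(u,w),u,w)=0$. It has the form $h(u,w)=h_u(u)+h_w(w)$, with Lipschitz constants $\ell_{h_u}$ and $\ell_{h_w}$ for the two terms. □

**Assumption 2 (Disturbance).** The signal $w_t$ is locally absolutely continuous, with values in $\mathcal W_c$. □

Let $\mathcal X_{\rm eq}:=h(\mathcal U_c\times\mathcal W_c)$ and $\mathcal X_0:=\mathcal X_{\rm eq}+\mathcal B_n(r_0)\subset\mathcal X$, where $r_0>0$.

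**Assumption 3 (Exponential stability).** There are $a,k>0$ such that, for constant $(u,w)\in\mathcal U_c\times\mathcal W_c$, every solution starting in $\mathcal X_0$ obeys $\|x(t)-h(u,w)\|\le k\,\mathrm e^{-at}\|x(0)-h(u,w)\|$ for all $t\ge0$. □

The constants in [1] refer to a Lyapunov function of the plant. For completeness we include the classical construction; cf. [11, Thm. 4.14].

**Lemma 1 (Lyapunov function of the plant).** Under Assumptions 1 and 3, there are a continuously differentiable $W$ and constants $d_i>0$ such that, on $\mathcal X_0\times\mathcal U_c\times\mathcal W_c$ and with $\tilde x:=x-h(u,w)$,
$$
\begin{gathered}
d_1\|\tilde x\|^2\le W\le d_2\|\tilde x\|^2,\qquad (\partial_xW)f\le-d_3\|\tilde x\|^2,\\
\|\partial_xW\|\le d_4\|\tilde x\|,\qquad\|\partial_uW\|\le d_5\|\tilde x\|,\qquad\|\partial_wW\|\le d_6\|\tilde x\|.
\end{gathered} \tag{2}
$$

*Proof.* Let $\varphi(\tau)$ be the deviation from $h(u,w)$ of the solution that starts at $x$ with constant $(u,w)$. Choose $T>0$ with $k^2\mathrm e^{-2aT}\le1/2$, and set $W:=\int_0^T\|\varphi\|^2d\tau$.

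Assumption 3 and $\|\dot\varphi\|\le L_x\|\varphi\|$ give $\mathrm e^{-L_xT}\|\tilde x\|\le\|\varphi\|\le k\|\tilde x\|$ on $[0,T]$, which yields $d_1$ and $d_2$. Next, $(\partial_xW)f=\|\varphi(T)\|^2-\|\varphi(0)\|^2\le-\|\tilde x\|^2/2$. Finally, $\varphi$ is continuously differentiable in $(x,u,w)$, and its derivatives are uniformly bounded on $[0,T]$ by Grönwall's inequality. Differentiating under the integral yields $d_4,d_5,d_6$. ∎

From now on, $W$ is any continuously differentiable function satisfying (2).

### B. Target Control Problem

Let $\mathcal C\subset\mathcal U_c$ be nonempty, closed, and convex. The steady-state cost and the trajectory to be tracked are
$$
\Phi_w(u):=\phi(u)+\psi(h(u,w)),\qquad u_t^*:=\arg\min_{u\in\mathcal C}\Phi_{w_t}(u),\qquad x_t^*:=h(u_t^*,w_t).
$$

**Assumption 4 (Costs).** The functions $\phi,\psi$ are continuously differentiable, and $\nabla\psi$ is $\ell_x$-Lipschitz. There are $\ell,\mu>0$ such that, for all $w\in\mathcal W_c$, the gradient $\nabla\Phi_w$ is $\ell$-Lipschitz on $\mathcal U_c$ and
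$$
\Phi_w(u')\ge\Phi_w(u)+\nabla\Phi_w(u)^\top(u'-u)+\tfrac\mu2\|u'-u\|^2\qquad\text{for } u,u'\in\mathcal U_c. \qquad\square
$$

**Remark 1 (The constant $\ell$).** In [1], the Lipschitz property of $\nabla\Phi_w$ is asserted and used with $\ell=\ell_u+\ell_{h_u}^2\ell_x$, where $\ell_u$ is a Lipschitz constant of $\nabla\phi$. That formula holds for affine $h_u$ but not in general, so we list the property as a hypothesis. Any finite $\ell$ will do, and its value does not affect our gain threshold. □

**Assumption 5 (Motion of the optimizer).** The map $t\mapsto u_t^*$ is locally absolutely continuous, with $\|\dot u_t^*\|\le\ell_J\|\dot w_t\|$. □

This is the form in which [1] uses its Assumption 5.

## III. Analysis of the Controller with Gradient Error

We study the interconnection
$$
\dot x=f(x,u,w_t),\qquad \dot u=\Pi_{\mathcal C}\{u-\eta(F(x,u)+e(x,u))\}-u. \tag{3}
$$
Here $F(x,u):=\nabla\phi(u)+H(u)^\top\nabla\psi(x)$, the matrix $H$ is the Jacobian of $h_u$, and the error $e$ is continuous. With $L:=\ell_{h_u}\ell_x$, we have
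$$
\|F(x,u)-\nabla\Phi_w(u)\|\le L\|x-h(u,w)\|. \tag{4}
$$
As in [1], we consider solutions whose input stays in $\mathcal U_c$. This is automatic if $u(t_0)\in\mathcal C$, or if $\mathcal U_c$ is convex and contains $u(t_0)$. The tracking error is $z:=(x-x_t^*,u-u_t^*)$.

Fix $s\in(0,1)$. The gain threshold and the rate are
$$
\bar\eta:=\frac{(1-s)d_3}{Ld_5}\in(0,\infty],\qquad c:=\min\Big\{1,\ \mu\eta,\ s\frac{d_3}{d_2}\Big\}.
$$
Neither changes when $W$ is multiplied by a positive number, so we scale $W$ to have $d_5^2=(1-s)d_3$. For $\eta<\bar\eta$, set
$$
\rho:=\eta/\bar\eta,\qquad\lambda:=\min\{1,\mu\bar\eta\},\qquad\sigma:=(1+\eta\ell)\sqrt{2/(1-\rho)},
$$
$$
M:=\frac1{\sqrt{d_1}}+\frac{(1+\ell_{h_u})\sigma}{\sqrt\lambda},\qquad
b_e:=\eta\Big(\frac{d_5}{\sqrt{d_1}}+4\sigma\Big),\qquad
b_w:=\frac{d_6}{\sqrt{d_1}}+\frac{\sigma(\eta L\ell_{h_w}+\lambda\ell_J)}{\sqrt\lambda}.
$$

**Theorem 1 (Transient bound).** Let Assumptions 1–5 hold, and let $\eta\in(0,\bar\eta)$. Suppose that
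$$
\|e(x,u)\|\le\gamma\|z\|+\delta\qquad\text{on }\mathcal X_0\times\mathcal U_c, \tag{5}
$$
with $\delta\ge0$ and $0\le\gamma<c/(Mb_e)$. Define
$$
\alpha:=c-\gamma Mb_e,\qquad\kappa_1:=M\big((1+\ell_{h_u})\sqrt{d_2}+2\sigma\big),\qquad\kappa_2:=\frac{Mb_w}\alpha,\qquad\kappa_3:=\frac{Mb_e}\alpha.
$$
Consider a maximal solution of (3), with input in $\mathcal U_c$, such that
$$
\kappa_1\|z(t_0)\|+\kappa_2\operatorname*{ess\,sup}_{\tau\ge t_0}\|\dot w_\tau\|+\kappa_3\delta<r_0. \tag{6}
$$
Then the solution exists for all $t\ge t_0$, and
$$
\|z(t)\|\le\kappa_1\mathrm e^{-\frac\alpha2(t-t_0)}\|z(t_0)\|+\kappa_2\operatorname*{ess\,sup}_{t_0\le\tau\le t}\|\dot w_\tau\|+\kappa_3\delta. \tag{7}
$$
In particular, (6) holds for all $u(t_0)\in\mathcal U_c$ and $x(t_0)\in\mathcal X_{\rm eq}+\mathcal B_n(r')$ whenever
$$
0<r'<\frac{r_0-\kappa_2\operatorname{ess\,sup}_{\tau\ge t_0}\|\dot w_\tau\|-\kappa_3\delta}{\kappa_1}-\operatorname{diam}\mathcal X_{\rm eq}-\operatorname{diam}\mathcal U_c.\qquad\square
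$$

The proof is in the Appendix. Its idea is that the decrease of the cost pays for the disturbance that a moving input causes in the plant. One cannot use the optimality gap at $u$ for this purpose. It may be negative when $u\notin\mathcal C$, and it may be of first order in $u-u_t^*$ when a constraint is active. Along a feasible copy of $u$ started at $u_{t_0}^*$, the gap is nonnegative and initially zero, so both obstacles disappear.

## IV. Comparison with the Original Statement

In terms of the unscaled $W$, [1, Thm. 1] allows gains below
$$
\eta^*=\min\Big\{\frac{2\mu}{\ell^2},\ \frac{(1-s)^2d_3\mu}{\ell_{h_u}(d_4\ell_{h_u}+d_5)((1-s)\mu\ell_x+2\ell^2)}\Big\},
$$
where $\ell_x$ is printed as $\ell_y$. It asserts (7) for $\gamma<c_0/c_3$, with $c_0-\gamma c_3$, $\sqrt{c_2/c_1}$, and $c_4/(c_0\sqrt{c_1})$ in place of $\alpha$, $\kappa_1$, and $\kappa_3$. Here
$$
c_0=s\min\{\mu\eta,d_3/d_2\},\qquad c_3=\sqrt2/c_1,\qquad c_4=\sqrt{2\eta}\max\{1,d_1^{-1/2}\}.
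$$
The numbers $c_1\le c_2$ are $(1-\theta)/(2\eta)$ compared with $\theta d_1/\eta$ (minimum) and with $\theta d_2/\eta$ (maximum), where $\theta=(1+d_4+d_5/(\ell\ell_{h_u}))^{-1}$.

### A. What Is Retained

Dropping the terms $d_4\ell_{h_u}$ and $2\ell^2$ shows that $\eta^*\le\bar\eta$. Theorem 1 therefore covers the whole original gain interval, and it removes the restriction $\eta<2\mu/\ell^2$.

The orders as $\eta\to0$ are also those of [1]. The admissible slope $c/(Mb_e)$ has a positive limit. For fixed $\gamma$ below that limit, $\kappa_1$ and $\kappa_3$ stay bounded, and $\kappa_2=O(1/\eta)$.

For the rate, we have $c\ge\min\{1,c_0\}$. When $\eta<\eta^*$, we also have $c_0<2\mu^2/\ell^2$. Thus $c$ can fall below $c_0$ only if $\ell<\sqrt2\mu$, and then by a factor less than two.

### B. What Must Be Corrected

The following examples are not used in the proof of Theorem 1. They have no disturbance, and $t_0=0$. Their plants are globally stable, so $r_0$ can be taken large enough for the initial conditions to be admissible in [1].

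**Example 1 (The speed estimate).** Step 3 of the proof in [1] uses $\|\dot u\|\le\eta(L\|\tilde x\|+\ell\|u-u_t^*\|+\|e\|)$. Take $\mathcal C=[0,1]$, $\phi=(u+1)^2/2$, $\psi=0$, and $e=0$, so that $u^*=0$. For $0<u\le\eta<1$ we have $\dot u=-u$, whereas the estimate would give $|\dot u|\le\eta u$. □

**Example 2 (The error slope and the prefactors).** Take $\dot x=-x+20u$, $\mathcal C=[-1,1]$, $\phi=u^2/2$, $\psi=0$, $s=1/2$, and $W=(x-20u)^2/2$. Then $z=(x,u)$, $d_1=d_2=1/2$, $d_3=d_4=1$, $d_5=20$, and $\theta=1/3$. For every $\eta<\eta^*$, the values in [1] are $c_0/c_3=1/(12\sqrt2)$, $\kappa_1=\sqrt2$, and $\kappa_3=4\sqrt6$. Each of them fails.

- The error $e=-x/20$ satisfies (5) with $\gamma=1/20<c_0/c_3$ and arbitrarily small $\delta$. Yet $(20,1)$ is an equilibrium.
- With $e=0$ and $z(0)=(0,1)$, we have $u=\mathrm e^{-\eta t}$, so $x(1)\ge20/\mathrm e>\sqrt2$.
- With $e=-\delta$ and $0<\delta\le1$, the equilibrium $(20\delta,\delta)$ has norm greater than $4\sqrt6\,\delta$. □

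**Example 3 (The rate).** We show that the rate $c_0$ can fail when it is close to $2$, whatever the prefactors. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Let $\beta,m>0$ be small, and put $q:=1-\beta^2$. Take $e=0$, $\dot x=-x+mu$, $\phi=\|u\|^2/2$, and $\psi(x)=\Psi(x/m)$, with
$$
\Psi(\xi):=\operatorname{Re}\big(A\,\bar\xi_1\|\xi\|^{1-i/q}\big),\qquad\mathcal C:=\{u:\ u_2\ge\beta|u_1|,\ \|u\|\le2\}.
$$
The number $A\in\mathbb C$ is chosen below. In the variable $\xi=x/m$, the loop is
$$
\dot\xi+\xi=u,\qquad\dot u+u=\Pi_{\mathcal C}\{(1-\eta)u-\eta\nabla\Psi(\xi)\}.
$$
Let $R_t\xi:=\mathrm e^{-qt}(\mathrm e^{it}\xi_1,\xi_2)$. Since $\Psi\circ R_t=\mathrm e^{-2qt}\Psi$, the map $\nabla\Psi$ commutes with $R_t$. Put
$$
D:=\operatorname{diag}(\beta^2+i,\beta^2),\qquad p^0:=(\beta,\beta^2),\qquad u^0:=D^{-1}p^0,\qquad\xi^0:=D^{-1}u^0.
$$
Then $(R_t\xi^0,R_tu^0)$ is a solution provided that $\omega:=(1-\eta)u^0-\eta\nabla\Psi(\xi^0)-p^0$ is a positive multiple of $(\beta,-1)$, the outer normal of $\mathcal C$ at $p^0$. This means $\omega_1+\beta\omega_2=0$ and $\omega_2<0$.

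We have $\nabla\Psi(\xi^0)=(A\|\xi^0\|^{1-i/q},0)+O(\beta|A|)$ and $\|\xi^0\|\ge\beta^{-2}$. The first condition is a real-linear equation for $A$, so it has a solution $A=O(\beta^3)$, uniformly for $\eta\in[3/2,2]$. The second then holds because $\omega_2=1-\eta+O(\beta^2)$.

The Hessian of $\Psi$ is $O(|A|)$ off the origin. Hence $\nabla\Psi$ is $\Lambda$-Lipschitz, where $\Lambda$ is a fixed multiple of $\beta^3$. We may take $\mu=1-\Lambda$, $\ell=1+\Lambda$, and $\ell_x=\Lambda/m^2$, and the optimizer is $0$.

Choose $W=\|x-mu\|^2/2$ and $s=1-6\Lambda$. The second entry of $\eta^*$ tends to $3$ as $m\to0$, so $\eta=2s\mu/\ell^2$ is admissible for small $m$. For this gain $c_0/2=1-O(\beta^3)>q$, while $\|z(t)\|=\mathrm e^{-qt}\|z(0)\|$. Taking $t$ large and then $\delta$ small contradicts the rate $c_0$. □

## V. Conclusions

For an exponentially stable plant and a smooth, strongly convex steady-state cost, local exponential ISS of the inexact projected gradient controller follows from one projection inequality along an auxiliary feasible trajectory. The argument covers all gains allowed in [1] and all errors with a sufficiently small slope. The original constants cannot be kept. We do not claim that our replacements, including the cap $c\le1$ and the radius $r'$, are optimal.

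## Appendix: Proof of Theorem 1

We argue on the maximal interval on which $x(t)\in\mathcal X_0$. It contains $t_0$, by (6) and $\kappa_1\ge1$. The definitions give
$$
\eta L=\rho d_5,\qquad\rho<1,\qquad\rho\lambda\le\mu\eta,\qquad c\le\lambda\le1.
$$
Write $\Phi:=\Phi_{w_t}$, $\tilde x:=x-h(u,w_t)$, and $\chi:=1+\eta\ell$.

*(1 – A feasible copy of the input)* Define
$$
p:=\Pi_{\mathcal C}\{u-\eta F(x,u)\},\qquad\dot y=p-y,\qquad y(t_0)=u_{t_0}^*.
$$
By variation of constants, $y(t)$ is an average of points of $\mathcal C$, so $y(t)\in\mathcal C$. Since $\Pi_{\mathcal C}$ is nonexpansive, the difference $\varepsilon:=u-y$ satisfies $\|\dot\varepsilon+\varepsilon\|\le\eta\|e\|$. Hence
$$
\tfrac d{dt}\|\varepsilon\|\le-\|\varepsilon\|+\eta\|e\|,\qquad\|\dot u\|\le\|\dot y\|+\|\varepsilon\|+\eta\|e\|. \tag{8}
$$
Put $\tilde y:=y-u_t^*$, $g:=\nabla\Phi(y)$, and
$$
G:=\Phi(y)-\Phi(u_t^*)\ge0,\qquad S:=\eta G+\tfrac{(1-\rho)\lambda}2\|\tilde y\|^2.
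$$
We have $\nabla\Phi(u_t^*)^\top\dot u_t^*=0$, because $\tau\mapsto\Phi_{w_t}(u_\tau^*)$ is minimal at $\tau=t$. The chain rule gives
$$
\dot G=g^\top\dot y+\big(\nabla\psi(h(y,w_t))-\nabla\psi(x_t^*)\big)^\top\tfrac d{dt}h_w(w_t).
$$
With $b:=\eta L\ell_{h_w}+\lambda\ell_J$, it follows that
$$
\dot S\le\big(\eta g+(1-\rho)\lambda\tilde y\big)^\top\dot y+b\|\tilde y\|\|\dot w_t\|. \tag{9}
$$

*(2 – The projection inequality)* By (4) and Assumption 4,
$$
u-\eta F(x,u)=y-\eta g+\Delta,\qquad\|\Delta\|\le\rho d_5\|\tilde x\|+\chi\|\varepsilon\|.
$$
Apply (1) with the test point $y-\lambda\tilde y\in\mathcal C$, and then Young's inequality:
$$
\begin{aligned}
(\dot y+\eta g)^\top(\dot y+\lambda\tilde y)&\le\Delta^\top(\dot y+\lambda\tilde y)\\
&\le\tfrac\rho2d_5^2\|\tilde x\|^2+\tfrac\rho2\|\dot y+\lambda\tilde y\|^2+\chi\|\varepsilon\|(\|\dot y\|+\lambda\|\tilde y\|).
\end{aligned}
$$
Expanding, with $Q:=\|\dot y\|^2+d_5^2\|\tilde x\|^2$, we get
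$$
\begin{aligned}
\big(\eta g+(1-\rho)\lambda\tilde y\big)^\top\dot y\le{}&-\lambda\big(\eta g^\top\tilde y-\tfrac{\rho\lambda}2\|\tilde y\|^2\big)-\|\dot y\|^2+\tfrac\rho2Q\\
&+\chi\|\varepsilon\|(\|\dot y\|+\lambda\|\tilde y\|).
\end{aligned}
$$
Strong convexity and the optimality of $u_t^*$ give $g^\top\tilde y\ge G+\frac\mu2\|\tilde y\|^2$ and $G\ge\frac\mu2\|\tilde y\|^2$. Therefore
$$
\lambda\big(\eta g^\top\tilde y-\tfrac{\rho\lambda}2\|\tilde y\|^2\big)\ge\lambda\Big[\eta G-\tfrac{\rho\lambda}2\|\tilde y\|^2\Big]+\mu\eta\Big[\tfrac\lambda2\|\tilde y\|^2\Big]\ge cS,
$$
since the two brackets are nonnegative and add up to $S$. Together with (9), this yields
$$
\dot S\le-cS-\|\dot y\|^2+\tfrac\rho2Q+\chi\|\varepsilon\|(\|\dot y\|+\lambda\|\tilde y\|)+b\|\tilde y\|\|\dot w_t\|. \tag{10}
$$

*(3 – Adding the plant and integrating)* Use (2) and (8), together with $d_3=sd_3+d_5^2$ and $d_5\|\tilde x\|\|\dot y\|\le Q/2$:
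$$
\dot W\le-cW-d_5^2\|\tilde x\|^2+\tfrac12Q+\|\tilde x\|\big(d_5\|\varepsilon\|+d_5\eta\|e\|+d_6\|\dot w_t\|\big). \tag{11}
$$
In the sum of (10) and (11), the squares add up to $-\frac{1-\rho}2Q$. By Young's inequality,
$$
-\tfrac{1-\rho}2Q+\chi\|\varepsilon\|\big(\|\dot y\|+d_5\|\tilde x\|\big)\le\tfrac{\sigma^2}2\|\varepsilon\|^2.
$$
By (8) and $c\le1\le\chi$, the function $\nu:=S+W+\frac{\sigma^2}2\|\varepsilon\|^2$ thus satisfies
$$
\dot\nu\le-c\nu+\chi\lambda\|\tilde y\|\|\varepsilon\|+\eta\big(d_5\|\tilde x\|+\sigma^2\|\varepsilon\|\big)\|e\|+\big(d_6\|\tilde x\|+b\|\tilde y\|\big)\|\dot w_t\|. \tag{12}
$$
The definition of $\nu$ also gives
$$
\|\tilde x\|\le\sqrt{\nu/d_1},\qquad\chi\|\tilde y\|\le\sigma\sqrt{\nu/\lambda},\qquad\sigma\|\varepsilon\|\le2\sqrt\nu. \tag{13}
$$
Divide (12) by $\sqrt\nu$, use (13), and add $2\sigma$ times the first inequality of (8). For $N:=\sqrt\nu+\sigma\|\varepsilon\|$, the result is
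$$
2\dot N\le-cN+b_e\|e\|+b_w\|\dot w_t\|. \tag{14}
$$
(To allow for zeros of $\nu$, use $\sqrt{\nu+\iota^2}$ in place of $\sqrt\nu$. This adds at most $c\iota$ to the right side of (14), and we let $\iota\downarrow0$ after integrating.)

By (13),
$$
\|z\|\le\|\tilde x\|+(1+\ell_{h_u})(\|\tilde y\|+\|\varepsilon\|)\le MN.
$$
So (5) and (14) give $2\dot N\le-\alpha N+b_e\delta+b_w\|\dot w_t\|$. At time $t_0$ we have $S=0$, $\|\varepsilon\|\le\|z\|$, and $\|\tilde x\|\le(1+\ell_{h_u})\|z\|$. Hence $MN(t_0)\le\kappa_1\|z(t_0)\|$, and integration proves (7) on our interval.

By (6) and (7), $\|z\|$ stays below a number smaller than $r_0$. Thus $(x,u)$ remains in a compact subset of $\mathcal X_0\times\mathcal U$, and the interval is $[t_0,\infty)$. The last assertion of the theorem follows from $\|z(t_0)\|\le r'+\operatorname{diam}\mathcal X_{\rm eq}+\operatorname{diam}\mathcal U_c$. ∎
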